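# Dynamic Polyhedral Logic without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezhanishvili, Bussi, Ciancia, Fernández-Duque and Gabelaia axiomatized the logics of interior, path-reachability, "next" and "previous" for dynamical systems given by a homeomorphism. We remove the invertibility assumption and keep the whole language, reading "previous" as direct image. We obtain finite, sound, complete and decidable axiom systems for continuous self-maps of topological, Alexandroff and finite spaces, and for piecewise-linear (PL) self-maps of compact polyhedra. The axioms without "previous" are complete for the corresponding fragments. This answers a question of those authors, once their openness axiom is replaced by continuity. We also axiomatize injective and surjective PL maps. Surjective maps require an infinite family of dimension axioms, which no finite set of additional schemata can replace. Finally, once "henceforth" is added to the language with reachability, the logics of the four main classes are not recursively enumerable, even over finite iterations.

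## 1. Introduction

Dynamic topological logic describes a space $X$ with a continuous map $f\colon X\to X$. It has a modality $\Box$ for interior and a modality $\bigcirc$ for preimage under $f$. It originates with Artemov, Davoren and Nerode [1], and was developed further by Kremer and Mints [15].

Polyhedral semantics [4] restricts the regions under discussion to piecewise-linear ones. In this setting one often adds an operator $\gamma(\varphi,\psi)$, which says that some path leads through $\varphi$ to a point satisfying $\psi$. The logic $\mathsf{PLR}$ of $\Box$ and $\gamma$ over polyhedra, and the logic $\mathsf{ALR}$ over finite or Alexandroff spaces, were axiomatized in [3]. Gagarin and Fernández-Duque [11] axiomatized the logic $\mathsf{TLR}$ of all spaces.

Kopnev [14] studied dynamic polyhedral logics without $\gamma$. The work closest to ours is that of Bezhanishvili, Bussi, Ciancia, Fernández-Duque and Gabelaia [2]. They add forward and backward temporal operators to the three reachability logics and prove completeness when $f$ is a homeomorphism. Their proof moves every temporal operator down to the variables, which is possible because a homeomorphism commutes with all the other operations. Their Question 1 asks whether the backward-free fragment is complete for arbitrary PL maps.

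The aim of this paper is to extend all three parts of their completeness theorem to non-invertible maps. The backward operator need not be given up. We let $\ominus\varphi$ hold at $x$ when some preimage of $x$ satisfies $\varphi$, which agrees with [2] for homeomorphisms.

Our main result, Theorem 5.12, gives finite axiomatizations for the full language and for its backward-free fragment. Over topological, Alexandroff and finite spaces it suffices to express continuity and the adjunction between image and preimage. Over compact polyhedra the full language needs one more axiom, which says that $f$ is a closed map. Theorem 6.1 treats injective, surjective and bijective PL maps, the last case being the polyhedral class of [2]. Theorem 7.1 shows that the main theorem cannot be extended by "henceforth". This answers negatively the part of Question 5 of [2] that involves $\gamma$.

For a non-invertible map, $\bigcirc$ need not commute with $\Box$ or $\gamma$, and $\ominus$ need not commute even with the Boolean connectives. So the translation of [2] is unavailable. Instead we construct finite sets of types, one for each moment, such that the image of a type is exactly a type. This follows the projection and lifting pattern of cylindrical algebraic decomposition [6].

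The main difficulty is to turn these types into partial orders while keeping the maps between them closed. We do so by choosing maximal points at all moments compatibly. Related uses of maximality appear in the work of G. Bezhanishvili and Khan on monadic Grzegorczyk logic [5]. The nerve construction and the use of the induction rule in filtration come from [3]. Our trees of paths are a dynamic counterpart of the unravelling in [11].

Sections 2 and 3 give the semantics and the polyhedral background. Section 4 presents the axioms, and Section 5 proves completeness. Sections 6 and 7 deal with special classes of PL maps and with "henceforth". Section 8 lists open questions.

## 2. Language and Algebraic Semantics

**Definition 2.1.** The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid\gamma(\varphi,\varphi)\mid\bigcirc\varphi\mid\ominus\varphi ,$$
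where $p$ ranges over countably many variables. The *forward fragment* $\mathcal L^+$ omits $\ominus$. The *spatial fragment* omits both $\bigcirc$ and $\ominus$. We write $\Diamond$ for $\neg\Box\neg$.

For subsets $A,B$ of a space $X$, let $\gamma(A,B)$ be the set of points $\pi(0)$, where $\pi\colon[0,1]\to X$ is continuous, $\pi[(0,1)]\subseteq A$ and $\pi(1)\in B$.

**Definition 2.2.** A *dynamic reachability space* is a triple $(X,\mathcal A,f)$. Here $f\colon X\to X$ is continuous, and $\mathcal A$ is a Boolean subalgebra of $2^X$ closed under interior, $\gamma$, and images and preimages under $f$. A *model* assigns an element of $\mathcal A$ to each variable. Truth sets are computed by the Boolean operations, interior, $\gamma$, and
$$[\![\bigcirc\varphi]\!]=f^{-1}[\![\varphi]\!],\qquad[\![\ominus\varphi]\!]=f\big[[\![\varphi]\!]\big].$$

We write $\mathfrak{DT}$ for the class of all $(X,2^X,f)$. Its subclasses with $X$ Alexandroff and with $X$ finite are $\mathfrak{DA}$ and $\mathfrak{DF}$.

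Finite spaces are identified with finite preorders, the open sets being the upsets. Continuous maps are then the monotone ones. A monotone map $g$ is closed iff whenever $y'\le g(x)$, there is $y\le x$ with $g(y)=y'$. A *zigzag* is a finite non-empty sequence whose consecutive terms are comparable.

**Lemma 2.3** ([3, Lemma 3.6]). *In a finite preorder, $x\in\gamma(A,B)$ iff there are a zigzag $u_0,\dots,u_n$ in $A$ and $z\in B$ with $x\le u_0$ and $z\le u_n$.*

## 3. Polyhedral Sets and PL Maps

We use standard facts of PL topology [16]. A *polyhedron* $P$ is the union of a finite simplicial complex, and so is compact. A subset is *polyhedral* if it is a union of open cells of some triangulation. Equivalently, it is the intersection of $P$ with a Boolean combination of half-spaces. These subsets form a Boolean algebra $\mathsf{PL}(P)$ closed under interior and $\gamma$ [3].

A continuous map between polyhedra is *PL* if its graph is a polyhedron. PL maps do not raise dimension. They preserve polyhedral sets under image and preimage, because Boolean combinations of half-spaces are closed under projection. Hence $(P,\mathsf{PL}(P),f)$ is a dynamic reachability space for every PL map $f\colon P\to P$. The class of these spaces is $\mathfrak{DP}$.

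For a finite poset $Y$, let $|Y|\subseteq\mathbb R^Y$ consist of the non-negative vectors with coordinate sum $1$ whose support is a chain. This polyhedron is the *nerve* of $Y$, with vertices $e_y$ for $y\in Y$. Let $\mu(x)$ be the greatest element of the support of $x$. Every set $\mu^{-1}A$ is polyhedral.

For monotone $g\colon Y\to Y'$, the linear map $e_y\mapsto e_{g(y)}$ restricts to a map $|g|\colon|Y|\to|Y'|$ with $\mu\circ|g|=g\circ\mu$. The first item below is from [3].

**Lemma 3.1.**

1. *The operation $\mu^{-1}$ commutes with the Boolean operations, interior and $\gamma$.*
2. *If $g$ is closed, then $|g|[\mu^{-1}A]=\mu^{-1}g[A]$ for all $A\subseteq Y$.*

*Proof.* (1) Near any point supports can only grow, so $\mu$ is continuous. If $\mu(x)\le y$, then the segment from $x$ to $e_y$ lies in $|Y|$, and $\mu$ equals $y$ on it except possibly at $x$. So $\mu$ is open, and $\mu^{-1}$ commutes with interior.

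Paths in $|Y|$ project to paths in $Y$. Conversely, a zigzag witnessing $\mu(x)\in\gamma(A,B)$ as in Lemma 2.3 lifts to the polygonal path through $x,e_{u_0},\dots,e_{u_n},e_z$.

(2) The inclusion $\subseteq$ follows from $\mu\circ|g|=g\circ\mu$. Let $x'=\sum_i\lambda_ie_{y_i'}$ have support $y'_0<\dots<y'_n$, where $y_n'=g(y_n)$ and $y_n\in A$. By closedness, choose successively $y_{n-1},\dots,y_0$ with $y_i\le y_{i+1}$ and $g(y_i)=y_i'$. Then $\sum_i\lambda_ie_{y_i}$ lies in $\mu^{-1}A$ and maps to $x'$. ∎

Thus a formula satisfiable on a finite poset with a closed monotone self-map is satisfiable on a polyhedron whose dynamics is the restriction of a linear map. For formulas of $\mathcal L^+$, closedness is not needed.

**Lemma 3.2.** *For $D\ge1$, every non-empty connected polyhedron of dimension at most $D$ is a PL image of $[0,1]^D$.*

*Proof.* Let $\sigma$ be a simplex of the polyhedron. Triangulate the cube so that some $D$-simplex misses the boundary. Send its vertices onto those of $\sigma$, send all other vertices to one vertex $v_\sigma$ of $\sigma$, and extend affinely. This maps the cube onto $\sigma$ and its boundary to $v_\sigma$.

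Place such cubes in a row, one for each $\sigma$. Between consecutive ones insert further cubes, mapped through their first coordinate along edge paths joining the points $v_\sigma$. ∎

## 4. The Axiomatic Systems

The system $\mathsf{ALR}$ of [3] extends $\mathsf{S4}$ by the axioms

- ($\gamma1$) $\psi\vee(\varphi\wedge\gamma(\varphi,\psi))\to\Box(\varphi\to\gamma(\varphi,\psi))$,
- ($\gamma2$) $\Diamond(\varphi\wedge\gamma(\varphi,\psi))\to\gamma(\varphi,\psi)$,

and the rules
$$\text{(R1)}\ \frac{\varphi\to\varphi'\qquad\psi\to\psi'}{\gamma(\varphi,\psi)\to\gamma(\varphi',\psi')}\qquad\text{(R2)}\ \frac{\psi\to\Box(\varphi\to\psi)\qquad\varphi\wedge\Diamond(\varphi\wedge\psi)\to\psi}{\gamma(\varphi,\psi)\to\Diamond(\varphi\wedge\psi)}.$$

The system $\mathsf{PLR}$ adds the Grzegorczyk axiom $\Box(\Box(\varphi\to\Box\varphi)\to\varphi)\to\Box\varphi$. By $\mathsf{TLR}$ we mean the system of [11] for the interior semantics. It extends $\mathsf{S4}$ by R1 and finitely many schemata, whose form we shall not need.

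**Theorem 4.1** ([3, 11]). *In the spatial fragment, $\mathsf{TLR}$ is sound and complete for all topological spaces, $\mathsf{ALR}$ for Alexandroff spaces and for finite spaces, and $\mathsf{PLR}$ for polyhedra and for finite posets. Their rules preserve truth throughout any model of the respective kind. All three logics are decidable.*

**Definition 4.2.** Let $\Lambda$ be one of these three systems. The system $\mathsf{fD}\text{-}\Lambda$ in the language $\mathcal L^+$ has the schemata and rules of $\Lambda$, the rule $\varphi/\bigcirc\varphi$, and

- (D1) $\bigcirc\neg\varphi\leftrightarrow\neg\bigcirc\varphi$,
- (D2) $\bigcirc(\varphi\wedge\psi)\leftrightarrow\bigcirc\varphi\wedge\bigcirc\psi$,
- (D3) $\gamma(\bigcirc\varphi,\bigcirc\psi)\to\bigcirc\gamma(\varphi,\psi)$,
- (D4) $\bigcirc\Box\varphi\to\Box\bigcirc\varphi$.

The system $\mathsf D\text{-}\Lambda$ in the language $\mathcal L$ has, in addition, the rule $(\varphi\to\psi)/(\ominus\varphi\to\ominus\psi)$ and

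- (B1) $\varphi\to\bigcirc\ominus\varphi$,
- (B2) $\ominus\bigcirc\varphi\to\varphi$.

Finally, $\mathsf{cD\text{-}PLR}$ extends $\mathsf{D\text{-}PLR}$ by

- (Cl) $\Diamond\ominus\varphi\to\ominus\Diamond\varphi$.

**Proposition 4.3.** *The system $\mathsf{D\text{-}TLR}$ is sound for $\mathfrak{DT}$, the system $\mathsf{D\text{-}ALR}$ for $\mathfrak{DA}$, and $\mathsf{cD\text{-}PLR}$ for $\mathfrak{DP}$.*

*Proof.* Theorem 4.1 covers the spatial axioms and rules. The temporal rules and D1, D2, B1, B2 hold for every function. Axiom D4 expresses continuity, and D3 holds because $f$ sends paths to paths. A continuous self-map of a compact metric space is closed, which gives Cl. ∎

**Remark 4.4.** The systems of [2] list $\Box\bigcirc\varphi\to\bigcirc\Box\varphi$ as an axiom and derive D4 by using the inverse map. That axiom expresses openness, and it fails for a constant map on $[0,1]$. We therefore read Question 1 of [2] with D4 in its place, that is, as asking whether $\mathsf{fD\text{-}PLR}$ is complete for $\mathfrak{DP}$.

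Axiom Cl is not derivable in $\mathsf{D\text{-}PLR}$. It fails on the poset $0<1$ with the constant map onto $1$. So finite posets and polyhedra have different logics in $\mathcal L$.

## 5. Completeness of Dynamic Reachability Logics

Fix one of the systems of Definition 4.2, possibly extended by further axiom schemata, and a formula $\varphi$ consistent in it. Let $d$ be the nesting depth of temporal operators in $\varphi$, and put $N=2d$.

Choose a finite set $\Sigma$ that contains $\varphi$, is closed under subformulas, and contains $\Box(\alpha\to\theta)$ and $\Box\neg(\alpha\wedge\theta)$ whenever it contains $\theta=\gamma(\alpha,\beta)$. For a system in $\mathcal L^+$, all statements about $\ominus$ below are to be omitted.

### 5.1. Towers and types

**Definition 5.1.** A *$\Sigma$-tower* is a sequence of continuous maps $X_0\to\dots\to X_N$, all denoted $g$, with sets $\|\psi\|_k\subseteq X_k$ for $\psi\in\Sigma$, such that:

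- each level satisfies the semantic clauses for $\neg$, $\wedge$, $\Box$ and $\gamma$ on $\Sigma$;
- $\|\bigcirc\psi\|_k=g^{-1}\|\psi\|_{k+1}$ for $\bigcirc\psi\in\Sigma$ and $k<N$;
- $\|\ominus\psi\|_{k+1}=g[\|\psi\|_k]$ for $\ominus\psi\in\Sigma$ and $k<N$;
- $\|\varphi\|_d\ne\emptyset$.

**Lemma 5.2.** *Let $X$ contain the levels of a $\Sigma$-tower as disjoint clopen subspaces. Let $f\colon X\to X$ be continuous, extend the maps $g$, and satisfy $f^{-1}X_{k+1}=X_k$ for $k<N$. Then $\varphi$ is satisfied under the valuation $p\mapsto\bigcup_k\|p\|_k$.*

*Proof.* By induction on $\psi\in\Sigma$, if $\psi$ has temporal depth $e$ and $e\le k\le N-e$, then $[\![\psi]\!]\cap X_k=\|\psi\|_k$. The spatial steps hold because $X_k$ is clopen. A temporal step changes $k$ by one and lowers $e$ by one. Now take $\psi=\varphi$ and $k=d$. ∎

Such a space always exists. Take the disjoint union of the levels, add an isolated fixed point, and send $X_N$ to that point. We call this the *standard closure* of the tower. Its map is closed if the maps $g$ are.

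Let $\mathbf A$ be the Lindenbaum algebra of our system. We identify formulas with their classes. By D1, D2 and necessitation, $\bigcirc$ is a Boolean endomorphism of $\mathbf A$. By B1, B2 and monotonicity, $\ominus a\le b$ iff $a\le\bigcirc b$. Hence $\ominus$ preserves finite joins, and $\ominus a=0$ iff $a=0$. Moreover,
$$\ominus(a\wedge\bigcirc b)=\ominus a\wedge b,\tag{1}$$
since either side is below $c$ iff $a\le\bigcirc(b\to c)$.

We define finite Boolean subalgebras of $\mathbf A$ in two passes.

- Going forwards, $C_0$ is generated by $\Sigma$, and $C_{k+1}$ is generated by $C_0\cup\ominus[C_k]$. For $\mathcal L^+$ we put $C_{k+1}=C_0$.
- Going backwards, $B_N=C_N$, and $B_k$ is generated by $C_k\cup\bigcirc[B_{k+1}]$.

Let $W_k$ be the set of atoms of $B_k$, which we call *types*. For $k<N$ and $s\in W_k$, let $h(s)$ be the unique $t\in W_{k+1}$ with $s\le\bigcirc t$. On $W_k$, put $sRt$ iff $s\wedge\Diamond t\ne0$. Let $\preceq$ be the transitive closure of this reflexive relation.

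**Lemma 5.3.**

1. *If $\Box\alpha\in\Sigma$, $s\le\Box\alpha$ and $s\preceq t$, then $t\le\Box\alpha$.*
2. *For $s\in W_k$ and $b\in B_{k+1}$, we have $s\le\bigcirc b$ iff $h(s)\le b$.*
3. *We have $\ominus s=h(s)$. Hence, for $a\in B_k$ and $t\in W_{k+1}$, we have $t\le\ominus a$ iff $t=h(s)$ for some type $s\le a$.*
4. *The maps $h$ are monotone for $\preceq$. If the system contains Cl, they are closed.*

*Proof.* (1) It suffices to treat $sRt$. Since $s\le\Box\Box\alpha$ and $s\wedge\Diamond t\neq0$, the type $t$ meets $\Box\alpha$, and so lies below it.

(2) If $h(s)\le b$, then $s\le\bigcirc b$. Otherwise $h(s)\le\neg b$, and $s\le\neg\bigcirc b$.

(3) We have $s=c\wedge\bigcirc h(s)$ for some $c\in C_k$. By equation (1), $\ominus s=\ominus c\wedge h(s)$. This is a non-zero element of $B_{k+1}$ below the atom $h(s)$.

(4) If $sRt$, then D4 gives
$$0\ne s\wedge\Diamond t\le\bigcirc h(s)\wedge\Diamond\bigcirc h(t)\le\bigcirc(h(s)\wedge\Diamond h(t)),$$
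so $h(s)Rh(t)$. If $rRh(t)$, then item 3, Cl and equation (1) give
$$0\ne r\wedge\Diamond\ominus t\le r\wedge\ominus\Diamond t=\ominus(\Diamond t\wedge\bigcirc r).$$
So some type $s\le\bigcirc r$ meets $\Diamond t$, which means that $h(s)=r$ and $sRt$. Both properties pass to the transitive closure. ∎

Given a labelling $\ell\colon Y\to W_k$ and $a\in B_k$, we write $\|a\|=\{y:\ell(y)\le a\}$. The Boolean clauses then hold automatically.

### 5.2. Finite spaces

In this subsection and the next, the system contains $\mathsf{ALR}$.

**Lemma 5.4.** *Let $a,b\in B_k$, and let $t\le a\wedge\gamma(a,b)$ be a type. Then there is a $\preceq$-zigzag $t=t_0,\dots,t_n$ of types below $a$, and a type $r\le b$ with $r\preceq t_n$.*

*Proof.* Let $e$ be the join of the types below $a$ that begin such a zigzag, and let $c=b\vee e$. Since $a\wedge b\le e\le a$, we have $a\wedge c=e$.

If $sRs'$, $s\le c$ and $s'\le a$, then $s'\le e$. Hence $c\le\Box(a\to c)$. If $sRs'$, $s\le a$ and $s'\le e$, then $s\le e$. Hence $a\wedge\Diamond e\le e$.

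Rules R1 and R2 now give $\gamma(a,b)\le\gamma(a,c)\le\Diamond e$. Therefore $a\wedge\gamma(a,b)\le e$. ∎

**Lemma 5.5.** *Let $Y$ be a finite preorder and $\ell\colon Y\to(W_k,\preceq)$ a monotone map. Suppose that:*

- *(a) if $\Box\alpha\in\Sigma$ and $y\notin\|\Box\alpha\|$, then some $y'\ge y$ lies outside $\|\alpha\|$;*
- *(b) each type $s$ labels points $s^-$ and $s^+$, such that $s\preceq t$ implies $s^-\le t^+$, and $y\le\ell(y)^+$ for all $y$.*

*Then $Y$ satisfies the clauses for $\Box$ and $\gamma$ on $\Sigma$.*

*Proof.* By Lemma 5.3(1), $\|\Box\alpha\|$ is an upset contained in $\|\alpha\|$. By (a), it is the largest one.

Let $\theta=\gamma(\alpha,\beta)\in\Sigma$. By $\gamma1$ and the choice of $\Sigma$, a point of $\|\alpha\|$ above a point of $\|\beta\vee(\alpha\wedge\theta)\|$ lies in $\|\theta\|$. By $\gamma2$, so does every point below a point of $\|\alpha\wedge\theta\|$. Backward induction along a zigzag gives $\gamma(\|\alpha\|,\|\beta\|)\subseteq\|\theta\|$.

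Conversely, let $y\in\|\theta\|$. The schema $\theta\to\Diamond(\alpha\wedge\theta)$ is valid in all spaces, so it is provable by Theorem 4.1. By (a), some $y'\ge y$ has its label $t_0$ below $\alpha\wedge\theta$. Then $y\le t_0^+$.

Take $t_0,\dots,t_n,r$ from Lemma 5.4. If $t_i\preceq t_{i+1}$, then $t_i^+\ge t_i^-\le t_{i+1}^+$, and the other case is symmetric. This gives a zigzag in $\|\alpha\|$ from $t_0^+$ to $t_n^+$. Finally, $r^-\le t_n^+$ and $r^-\in\|\beta\|$. ∎

**Lemma 5.6.** *The preorders $W_k$ and the maps $h$ form a $\Sigma$-tower.*

*Proof.* Apply Lemma 5.5 with $\ell$ the identity and $s^-=s^+=s$. For (a), if $s\le\Diamond\neg\alpha$, then $s$ meets $\Diamond t$ for some type $t\le\neg\alpha$. Lemma 5.3 gives continuity and the temporal clauses. Since $\varphi\ne0$, some type in $W_d$ lies below $\varphi$. ∎

### 5.3. Polyhedra

Now let the system contain $\mathsf{PLR}$. For ultrafilters $x,z$ of $\mathbf A$, write $x\sqsubseteq z$ if $\Box a\in x$ implies $a\in z$. Call $x$ *maximal in* $c$ if $c\in x$, and $x$ is the only $z\sqsupseteq x$ containing $c$.

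We use the maximality principle of Fine and Esakia [7, 9]. It says that, in an $\mathsf{S4}$-algebra satisfying the Grzegorczyk axiom, every ultrafilter containing $c$ lies $\sqsubseteq$-below one that is maximal in $c$.

**Lemma 5.7.** *Each $W_k$ has a linear order $\trianglelefteq$ with the following property. If $\Box\alpha\in\Sigma$ and $s\not\le\Box\alpha$, then there is a type $t\not\le\alpha$ with $s\preceq t$ and $s\trianglelefteq t$. For a system in $\mathcal L$, the orders can be chosen so that every map $h$ is monotone for $\trianglelefteq$.*

*Proof.* We construct the order together with ultrafilters $x_s\ni s$ such that
$$x_s\text{ is maximal in }c_s=\bigvee\{t:t\trianglelefteq s\}.\tag{2}$$
This suffices for the first assertion. Indeed, if $s\not\le\Box\alpha$, choose $z\sqsupseteq x_s$ containing $\neg\alpha$, and let $t$ be the type in $z$. Then $sRt$ and $t\not\le\alpha$. If $t\trianglelefteq s$, then $c_s\in z$, so $z=x_s$ and $t=s$. Thus $s\trianglelefteq t$ in every case.

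The order is built from the top down. Let $Q$ be the non-empty set of types not yet placed, and let $c=\bigvee Q$. Choose an ultrafilter $x$ maximal in $c$, and let $s\in Q$ be its type. Declare $s$ the greatest element of $Q$, and put $x_s=x$. This gives (2).

To make $h$ monotone, treat $k=N,N-1,\dots,0$ in turn, and for $k<N$ choose $x$ as follows. Let $r$ be the greatest element of $h[Q]$. By Lemma 5.3(3), $r\le\ominus c$. So for each $b\in x_r$,
$$\ominus(c\wedge\bigcirc b)=\ominus c\wedge b\in x_r,$$
whence $c\wedge\bigcirc b\ne0$. Thus some ultrafilter $x'$ contains $c$ and all $\bigcirc b$ with $b\in x_r$. Choose $x\sqsupseteq x'$ maximal in $c$.

The map $\hat f(z)=\{b:\bigcirc b\in z\}$ on ultrafilters is monotone by D4. Hence $x_r=\hat f(x')\sqsubseteq\hat f(x)$. By the choice of $r$, we have $c\le\bigcirc c_r$, so $c_r\in\hat f(x)$. Now (2) for $r$ forces $\hat f(x)=x_r$. The type $s$ of $x$ therefore satisfies $h(s)=r$. Consequently $h(t)\trianglelefteq h(s)$ for all $t\in Q$, as required. ∎

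Let $w_k$ be the word listing $W_k$ in increasing $\trianglelefteq$-order. Any word over $W_k$ determines a labelled poset. Its points are the positions of the word, and its labels are the letters. We put $y\le y'$ iff $y$ does not come after $y'$ and $\ell(y)\preceq\ell(y')$.

If the word ends in $w_kw_k$, this poset satisfies the hypotheses of Lemma 5.5. For (b), take $s^-$ and $s^+$ to be the last two occurrences of $s$, in this order. For (a), apply Lemma 5.7 to $s=\ell(y)$, and observe that $y\le s^+\le t^+$.

**Lemma 5.8.** *For a system in $\mathcal L^+$, there is a $\Sigma$-tower of finite posets. For a system containing $\mathsf{cD\text{-}PLR}$, there is a $\Sigma$-tower of finite posets with closed maps.*

*Proof.* For $\mathcal L^+$, use the words
$$z_0=w_0w_0,\qquad z_{k+1}=h(z_k)\,w_{k+1}w_{k+1},$$
where $h$ acts letter by letter. Let $g$ send the $i$-th position of $z_k$ to the $i$-th position of $z_{k+1}$. Then $g$ is monotone and $\ell g=h\ell$. Lemma 5.3(2) gives the clause for $\bigcirc$.

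In the second case, let $Y_k$ be the poset of $w_kw_k$, and put $g(s^\pm)=h(s)^\pm$. This map is monotone, because $h$ preserves both $\preceq$ and $\trianglelefteq$. The temporal clauses follow from Lemma 5.3(2) and (3).

For closedness, suppose that $r^i<h(t)^j$, where $i,j\in\{-,+\}$. By Lemma 5.3(4), there is $s\preceq t$ with $h(s)=r$. If $i\ne j$, then $i$ is $-$ and $j$ is $+$, so $s^i\le t^j$. If $i=j$, then $h(s)$ strictly precedes $h(t)$ in $\trianglelefteq$. Linearity and monotonicity give $s\trianglelefteq t$, so again $s^i\le t^j$.

In both towers every type occurs as a label, so $\|\varphi\|_d\neq\emptyset$. ∎

### 5.4. Topological spaces

Now let the system be $\mathsf{D\text{-}TLR}$ or $\mathsf{fD\text{-}TLR}$. Call a labelling $\lambda\colon M\to W_k$ of a space *sound* if:

- (S1) $\|\Box\alpha\|$ is open for every $\Box\alpha\in\Sigma$;
- (S2) $\gamma(\|\alpha\|,\|\beta\vee(\alpha\wedge\theta)\|)\subseteq\|\theta\|$ for every $\theta=\gamma(\alpha,\beta)\in\Sigma$.

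A *piece* for $s\in W_k$ is a labelling $\lambda\colon M\to W_k$ such that $M$ is $[0,1]$ or $\{0\}\cup\{1/n:n\ge1\}$, $\lambda(0)=s$, and $h^j\lambda$ is sound for all $0\le j\le N-k$.

**Lemma 5.9.**

1. *If $\Box\alpha\in\Sigma$ and $s\not\le\Box\alpha$, then in some piece for $s$ the point $0$ is not interior to $\|\alpha\|$.*
2. *If $\gamma(\alpha,\beta)\in\Sigma$ and $s\le\gamma(\alpha,\beta)$, then in some piece for $s$ we have $0\in\gamma(\|\alpha\|,\|\beta\|)$.*

*Proof.* (1) Choose a type $t\le\neg\alpha$ with $sRt$. Label $0$ by $s$ and every $1/n$ by $t$. Lemma 5.3(1) and (4) give (S1) at all levels. Condition (S2) holds because all paths are constant and $a\wedge b\le\gamma(a,b)$ in $\mathbf A$.

(2) Take a variable $q_t$ for each $t\in W_k$. For $\psi\in\Sigma$, put $\psi^{(j)}=\bigvee\{q_t:h^j(t)\le\psi\}$. Let $\chi$ say that exactly one $q_t$ holds, and that
$$(\Box\alpha')^{(j)}\to\Box(\Box\alpha')^{(j)},\qquad\gamma\big(\alpha'^{(j)},\ \beta'^{(j)}\vee(\alpha'^{(j)}\wedge\theta^{(j)})\big)\to\theta^{(j)}$$
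for all $j\le N-k$, all $\Box\alpha'\in\Sigma$ and all $\theta=\gamma(\alpha',\beta')\in\Sigma$. Consider the spatial formula
$$\xi=q_s\wedge\gamma(\alpha^{(0)},\beta^{(0)})\wedge\neg\gamma(\top,\neg\chi).$$

Under the assignment $q_t\mapsto t$ in $\mathbf A$, the formula $\psi^{(j)}$ has value $\bigcirc^j\psi$. By Theorem 4.1, the valid laws
$$\Box a\le\Box\Box a,\qquad\gamma(a,b\vee(a\wedge\gamma(a,b)))\le\gamma(a,b),\qquad\gamma(1,0)=0$$
hold in $\mathbf A$. Together with D3 and D4, they show that $\chi$ has value $1$ and $\xi$ has value $s\ne0$.

So $\xi$ is $\mathsf{TLR}$-consistent, and it holds at a point of some topological model. Let $\pi$ be a path witnessing its second conjunct. By the third conjunct, $\chi$ holds at every point of $\pi$. Let $\lambda(u)$ be the unique $t$ such that $\pi(u)$ satisfies $q_t$. Since $\pi$ is continuous, the conjuncts of $\chi$ give (S1) and (S2) for every $h^j\lambda$. Thus $\lambda$ is the required piece. ∎

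**Lemma 5.10.** *There is a $\Sigma$-tower of metric spaces of diameter at most $1$, with non-expansive maps.*

*Proof.* Fix one piece for each of the finitely many requirements in Lemma 5.9. Begin with $X_k=W_k$, with $\ell$ the identity and $g=h$. Call these points *roots*. In each of $\omega$ rounds, do the following for every point $x\in X_k$ that is present at the start of the round and has not yet been treated.

- For each chosen piece $(M,\lambda)$ for $\ell(x)$ and each $j\le N-k$, attach a fresh copy of $M$ to $X_{k+j}$ by identifying $0$ with $g^j(x)$. Label it by $h^j\lambda$. Let $g$ map each of these copies identically onto the next.
- If $k>0$, then for each $s\in W_{k-1}$ with $h(s)=\ell(x)$, add to $X_{k-1}$ a new root with label $s$ and image $x$.

Throughout we have $\ell g=h\ell$. Together with the second step and Lemma 5.3, this gives the temporal clauses. Also $\|\varphi\|_d\ne\emptyset$.

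Each $X_k$ is a disjoint union of trees of pieces, one tree for each root. Distinct points $x,z$ of one tree are joined by a unique *chain* $x=x_0,\dots,x_n=z$. Here $x_i$ and $x_{i+1}$ are distinct points of a piece $M_i$, and the pieces $M_i$ are distinct. Define the distance to be $\min(1,\sum_i|x_i-x_{i+1}|)$, and put different trees at distance $1$. Since $g$ maps pieces isometrically onto pieces, it is non-expansive.

The attached pieces show that the interior of $\|\alpha\|$ is contained in $\|\Box\alpha\|$, and that $\|\gamma(\alpha,\beta)\|\subseteq\gamma(\|\alpha\|,\|\beta\|)$. It remains to prove the reverse inclusions.

*The clause for $\Box$.* Since $\|\Box\alpha\|\subseteq\|\alpha\|$, it suffices to show that $U=\|\Box\alpha\|$ is open. There are finitely many labelled pieces up to copying. So by (S1) there is $\varepsilon\in(0,1)$ such that, in any piece whose point $0$ lies in $U$, all points less than $\varepsilon$ lie in $U$.

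Let $x\in U$. If $x$ is a root, put $\delta=\varepsilon$. Otherwise $x$ is a non-zero point of exactly one piece. Choose $\delta\le\varepsilon$ so that the $\delta$-ball around $x$ in that piece lies in $U$ and omits $0$. A point within $\delta$ of $x$ is reached by moving inside this ball, and then entering finitely many pieces at $0$ and moving less than $\varepsilon$ in each. Hence it lies in $U$.

*The clause for $\gamma$.* Let $\theta=\gamma(\alpha,\beta)$ and $E=\|\beta\vee(\alpha\wedge\theta)\|$. Let $\pi$ be a path from $x$ to $z\in E$ with $\pi[(0,1)]\subseteq\|\alpha\|$. We show that $x\in\|\theta\|$.

Suppose first that $x\ne z$. The path stays in one tree, so we may take the chain from $x$ to $z$. The retraction $\rho$ of the tree onto $M_i$, which collapses each branch to its point of attachment, is continuous and locally constant off $M_i$. The path $\rho\pi$ runs from $x_i$ to $x_{i+1}$. So $M_i$ is an interval, and $\rho\pi$ covers the segment between these points.

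The path $\pi$ itself covers this segment. Indeed, if it missed a point $u$ of the segment, then $(\rho\pi)^{-1}(u)$ would be a non-empty proper clopen subset of $[0,1]$. Hence all points of these segments other than $x$ and $z$ lie in $\|\alpha\|$. Applying (S2) in $M_{n-1},\dots,M_0$ successively gives $x\in\|\theta\|$.

If $x=z$, put $y=\pi(1/2)\in\|\alpha\|$. If $y=x$, then $x\in\|\alpha\|\cap E\subseteq\|\theta\|$. Otherwise apply the previous case to the second half of $\pi$, obtaining $y\in E$, and then to the first half. ∎

**Remark 5.11.** This proof uses only the pieces and some finite data. The data are the sets $W_k$, the maps $h$, and the subsets $\|\psi\|\subseteq W_k$ for $\psi\in\Sigma$. They must satisfy the Boolean and temporal clauses, the inclusions $\|\Box\alpha\|\subseteq\|\alpha\|$ and $\|\alpha\|\cap\|\beta\|\subseteq\|\gamma(\alpha,\beta)\|$, and $\|\varphi\|_d\neq\emptyset$.

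### 5.5. The main theorem

**Theorem 5.12.**

1. *$\mathsf{D\text{-}TLR}$ is sound and complete for $\mathfrak{DT}$. It is already complete for metric spaces with non-expansive maps.*
2. *$\mathsf{D\text{-}ALR}$ is sound and complete for $\mathfrak{DF}$ and for $\mathfrak{DA}$.*
3. *$\mathsf{cD\text{-}PLR}$ is sound and complete for $\mathfrak{DP}$. It is already complete for polyhedra whose dynamics is the restriction of a linear map.*

*In the language $\mathcal L^+$, the same statements hold for $\mathsf{fD\text{-}TLR}$, $\mathsf{fD\text{-}ALR}$ and $\mathsf{fD\text{-}PLR}$, respectively. All six logics are decidable.*

*Proof.* Soundness is Proposition 4.3. Given a consistent formula, take the standard closure of the tower from Lemma 5.10, 5.6 or 5.8, respectively, and apply Lemma 5.2. In the metric case, put the levels and the added point at mutual distance $1$. In the polyhedral case, pass to the nerve by Lemma 3.1.

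The theorems of each system are recursively enumerable. For decidability it therefore suffices to enumerate the satisfiable formulas. In cases 2 and 3, we search through finite preorders and finite posets with the appropriate self-maps.

In case 1, we search through finite data as in Remark 5.11. For each requirement of Lemma 5.9(1), we check by inspection whether there is a piece with two labels as in that proof. For each requirement of Lemma 5.9(2), we check whether the formula $\xi$ is satisfiable. This is decidable by Theorem 4.1, since $\xi$ is computable from the data. If all checks succeed, the proof of Lemma 5.10 yields a model. If $\varphi$ is consistent, its types pass all the checks. ∎

## 6. Injective and Surjective Dynamics

Write $\partial\varphi$ for $\Diamond\varphi\wedge\neg\varphi$, and consider the schemata

- (Inj) $\bigcirc\ominus\varphi\to\varphi$,
- (Sur) $\ominus\top$,
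- (Fib) $\bigcirc\ominus\varphi\to\gamma(\top,\varphi)$,
- ($\mathrm{Dim}_n$) $\gamma\big(\top,\bigwedge_{j=0}^n\neg\ominus^j\partial\varphi\big)$.

Axiom Fib says that each fibre of $f$ lies in one component. Axiom $\mathrm{Dim}_n$ says that $\partial\varphi$ and its first $n$ images do not cover a component.

**Theorem 6.1.** *The following extensions of $\mathsf{cD\text{-}PLR}$ are sound and complete for the indicated subclasses of $\mathfrak{DP}$.*

1. *Injective maps: add Inj.*
2. *Bijective maps: add Inj and Sur.*
3. *Surjective maps: add Sur, Fib and all $\mathrm{Dim}_n$.*

*No extension of $\mathsf{cD\text{-}PLR}$ by finitely many axiom schemata is sound and complete for surjective maps.*

*Proof.* *Soundness.* The cases of Inj and Sur are immediate. A surjective PL self-map permutes the finitely many components, which gives Fib. It maps each component onto another and does not raise dimension. So the components in one cycle have equal dimension.

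For a polyhedral set $A$, the set $\partial A$ consists of cells of proper faces of simplices in a suitable triangulation. Hence it meets each component $K$ in a set of dimension less than $\dim K$. The same then holds for every $f^j[\partial A]$, which gives $\mathrm{Dim}_n$.

*Completeness in cases 1 and 2.* Take the closed tower $Y_k$ of Lemma 5.8 for the extended system. By Lemma 3.1, the nerves $|Y_k|$, labelled by $\ell\mu$, form a $\Sigma$-tower.

With Inj we have $\bigcirc h(s)=\bigcirc\ominus s\le s$. So $h$, $g$ and $|g|$ are injective. For sufficiently large $D$, add a disjoint cube $[0,3]^D$ with the map $x\mapsto x/3$, and embed $|Y_N|$ affinely in $[2,3]^D$. This gives an injective PL self-map to which Lemma 5.2 applies.

With Sur, Lemmas 5.3(3) and 3.1(2) show that $h$, $g$ and $|g|$ are onto. With both axioms, the maps $|g|$ are therefore PL homeomorphisms. We then map $|Y_N|$ to $|Y_0|$ by the inverse of their composite, and apply Lemma 5.2.

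*Completeness in case 3.* If $h(s)=h(s')$, then $s\le\bigcirc\ominus s'\le\gamma(1,s')$ by Fib. By Lemma 5.4, the types $s$ and $s'$ lie in one component of $W_k$. Since $h$ is closed and onto, the fibres over comparable types contain comparable types. Thus the preimage of a component is a component.

The components of $W_k$, $Y_k$ and $|Y_k|$ correspond to one another. So we can restrict the nerves to a $\Sigma$-tower of connected polyhedra $P_0\to\dots\to P_N$ with surjective maps. In order to map $P_N$ back onto $P_0$, we first raise its dimension.

Let $\nu=\bigvee_{\Box\alpha\in\Sigma}(\alpha\wedge\neg\Box\alpha)$. A formula of this form fails at the maximal points of any finite poset. So $\Diamond\neg\nu=1$ by Theorem 4.1, and $\partial\neg\nu=\nu$. The element $b=\bigwedge_{j\le N}\neg\ominus^j\nu$ lies in $C_N$, and $\mathrm{Dim}_N$ gives $\gamma(1,b)=1$. By Lemma 5.4, the component of $W_N$ corresponding to $P_N$ contains a type $r\le b$.

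Let $T_k=\{s\in W_k:h^{N-k}(s)=r\}$. For $s\in T_k$ we have $\ominus^{N-k}s=r$, and so $s\le\neg\nu$. Fix $D\ge\max(1,\dim P_0)$. For each $s\in T_k$, attach a $D$-cube to $P_k$ by one corner at $e_{s^+}$. Label the whole cube by $s$, and for $k<N$ map it identically onto the cube of $h(s)$. Call the resulting polyhedra $P'_k$.

We check that this is again a $\Sigma$-tower. The temporal clauses persist because $T_k=h^{-1}T_{k+1}$. Collapsing the cubes is continuous and preserves labels. Hence $\|\Box\alpha\|$ remains open, and $\gamma(\|\alpha\|,\|\beta\|)\subseteq\|\theta\|$ remains true for $\theta=\gamma(\alpha,\beta)$. Old points keep their witnesses.

Now consider a point in the cube of $s$. If $s\not\le\Box\alpha$, then $s\not\le\alpha$, because $s\le\neg\nu$. So the point is its own witness. If $s\le\theta$, the same observation applied to $\Box\neg(\alpha\wedge\theta)$ gives $s\le\alpha$. We can then travel to $e_{s^+}$ inside the cube and continue along an old path.

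Finally, retract $P'_N$ onto its cube, and map this cube onto $P'_0$ by Lemma 3.2. This gives a surjective PL self-map of $\bigsqcup_kP'_k$, and Lemma 5.2 applies.

*No finite axiomatization.* By R1, $\mathrm{Dim}_{n+1}$ implies $\mathrm{Dim}_n$. So by case 3, any finite set of valid schemata is derivable from Sur, Fib and a single $\mathrm{Dim}_n$ with $n\ge1$. It suffices to show that these do not derive $\mathrm{Dim}_{n+1}$.

Take the disjoint union of the polyhedra
$$Q_k=\begin{cases}[0,1]&k\le0,\\ [-1,1]&1\le k\le n,\\ ([-1,0]\times\{0\})\cup[0,1]^2&k>n,\end{cases}\qquad(k\in\mathbb Z).$$
The admissible sets are those that are polyhedral in each $Q_k$. Let $f\colon Q_k\to Q_{k-1}$ be $x\mapsto\max(x,0)$ for $k=1$, the first projection for $k=n+1$, and the identity otherwise. The soundness arguments apply componentwise, so $\mathsf{cD\text{-}PLR}$ with Sur and Fib is sound for this structure.

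To verify $\mathrm{Dim}_n$ on $Q_k$, consider the interval $(-1,0)$ if $k\ge1$, and $(0,1)$ if $k\le0$. For $j\le n$, its preimage under $f^j$ is an open one-dimensional part of $Q_{k+j}$. This meets any $\partial A$ in a finite set. So the sets $f^j[\partial A]$ with $j\le n$ do not cover the interval.

On the other hand, let $A=[0,1]\times(0,1]\subseteq Q_{n+1}$. Then $f^{n+1}[\partial A]=Q_0$, so $\mathrm{Dim}_{n+1}$ fails. ∎

## 7. Non-Axiomatizability with "Henceforth"

Extend $\mathcal L^+$ by an operator $G$ with $[\![G\varphi]\!]=\bigcap_{n\ge0}f^{-n}[\![\varphi]\!]$, and put $F=\neg G\neg$. Variables still denote admissible sets, although other truth sets need not be admissible.

We also consider *finite iterations* (cf. [10]). Here a model comes with a horizon $H\in\mathbb N$, and formulas are evaluated at a point and a time $n\le H$, starting from time $0$. Spatial operators keep the time fixed. The operator $\bigcirc$ applies $f$ and advances the time, and it is false at time $H$. The operator $G$ ranges over the remaining times.

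Without $\gamma$, the logic of all continuous maps is recursively enumerable [8], and over finite iterations it is decidable [10]. With $\gamma$ both facts fail. Related negative results are known for homeomorphisms [13] and for common knowledge combined with time [12].

**Theorem 7.1.** *For each of $\mathfrak{DT}$, $\mathfrak{DA}$, $\mathfrak{DF}$ and $\mathfrak{DP}$, the set of valid formulas of $\mathcal L^+$ extended by $G$ is not recursively enumerable. This holds both for infinite and for finite iterations.*

*Proof.* Encode a deterministic Turing machine in the usual way by a finite alphabet $\Gamma$ and a map $T$ on $\Gamma^\omega$ of the form
$$(Tc)_0=c_0,\qquad(Tc)_{n+1}=\delta(c_n,c_{n+1},c_{n+2}).$$
There is a blank $\mathtt b$ with $\delta(\mathtt b,\mathtt b,\mathtt b)=\mathtt b$, and a halting symbol $\mathtt h$ with $\delta(a,\mathtt h,a')=\mathtt h$ for all $a,a'$. The initial word is $c^*=\mathtt{l\,q\,b\,b}\cdots$.

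Call a word $c$ *halting* if some $T^jc$ contains $\mathtt h$. Then $c$ is halting iff $Tc$ is, and the machine halts iff $c^*$ is halting.

Use variables $u_i$ and $p^i_a$, for $i\in\mathbb Z/3$ and $a\in\Gamma$. Let $\chi$ be the conjunction of the following, for all $i$ and all letters:

1. exactly one of the $p^i_a$, $a\in\Gamma$, holds;
2. $\Box u_0\vee\Box u_1\vee\Box u_2$, and $u_i\to Gu_i$;
3. $u_i\wedge\gamma(u_i,u_i\wedge p^i_a)\to p^i_a$;
4. $\neg(u_i\wedge u_{i+1}\wedge p^i_a\wedge\bigcirc p^i_{a'}\wedge\bigcirc^2p^i_{a''}\wedge\bigcirc p^{i+1}_e)$, whenever $e\ne\delta(a,a',a'')$.

Put
$$\eta=G\chi\wedge\bigwedge_ip^i_{\mathtt l}\wedge F\Big(\bigcirc\top\wedge G\bigwedge_ip^i_{\mathtt b}\Big),$$
$$\zeta=\neg\gamma(\top,\neg\eta)\wedge u_0\wedge\bigcirc p^0_{\mathtt q}\wedge\bigcirc^2Gp^0_{\mathtt b}\wedge\gamma\Big(\top,\bigvee_i(u_i\wedge Fp^i_{\mathtt h})\Big).$$
We show that, in each of the stated semantics, $\zeta$ is satisfiable iff the machine halts. The theorem follows.

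Suppose that $\zeta$ holds at a point, and let $\pi$ witness its last conjunct. Then $\eta$ holds at every point $y$ of $\pi$. Let $c^i(y)$ be the word spelled by the variables $p^i_a$ along the orbit of $y$, padded with blanks if the horizon is finite.

Apply conditions 2 and 3 to the paths $f^n\pi$. They show that $c^i$ is constant on every subpath of $\pi$ lying in $u_i$. If $y$ satisfies $u_i\wedge u_{i+1}$, then $c^{i+1}(y)=Tc^i(y)$. This follows from condition 4, with the last two conjuncts of $\eta$ covering position $0$ and the positions from the horizon onwards.

Any two distinct residues modulo $3$ are consecutive. So whether $c^i(y)$ is halting does not depend on the choice of an $i$ with $y\models u_i$. By condition 2, this property is locally constant along $\pi$. It holds at $\pi(1)$, and hence at $\pi(0)$, where $c^0=c^*$.

Conversely, suppose that $T^mc^*$ contains $\mathtt h$. Choose $H\ge3$ so that the words $T^jc^*$, for $j\le m$, are blank from position $H-1$ onwards. Let $Z$ be the poset
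$$v_0<w_0>v_1<w_1>\dots>v_m,$$
and let $U_j$ be the upset generated by $v_j$. These open sets cover $Z$, and distinct ones meet only when their indices are consecutive.

On the disjoint union $Z\times\{0,\dots,H\}$, put $f(y,n)=(y,\min(n+1,H))$. Let $u_i$ hold at $(y,n)$ iff $y\in U_j$ for some $j\equiv i\pmod 3$. Such a $j$ is unique, and we then let $p^i_a$ hold iff $(T^jc^*)_n=a$. Where $u_i$ fails, let $p^i_a$ hold iff $c^*_n=a$.

Conditions 1–4 hold by construction, since a path inside $u_i$ stays in one set $U_j\times\{n\}$. So $\zeta$ holds at $(v_0,0)$, both for infinite iterations and for horizon $H$. This model is finite. Its nerve is a polyhedral model of $\zeta$ by Lemma 3.1, since $\mu^{-1}$ also preserves arbitrary intersections. ∎

## 8. Conclusions and Further Work

The completeness theorem of [2] extends to non-invertible maps, in the full language and for all four kinds of space. For PL maps, the direct image operator makes two further geometric facts visible to the logic. Compactness appears as the axiom Cl. For surjective maps, dimension appears as the axioms $\mathrm{Dim}_n$.

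Each step in the construction of the algebras $C_k$ may cost further exponentials, so our proof gives no elementary bound on the size of models.

**Question 1.** What is the complexity of $\mathsf{cD\text{-}PLR}$?

Our models, like those of [2], place different moments in different components. On a connected polyhedron, $\gamma(\top,\cdot)$ is a global modality, and this device is no longer available.

**Question 2.** What is the logic of PL self-maps of connected polyhedra?

The proof of Theorem 7.1 depends on $\gamma$. We have not addressed the $\gamma$-free part of Question 5 of [2].

## References

1. S. Artemov, J. Davoren, A. Nerode. *Modal logics and topological semantics for hybrid systems.* Technical Report MSI 97-05, Cornell University, 1997.
2. N. Bezhanishvili, L. Bussi, V. Ciancia, D. Fernández-Duque, D. Gabelaia. *Dynamic polyhedral logic.* arXiv:2608.25691, 2026.
3. N. Bezhanishvili, L. Bussi, V. Ciancia, D. Fernández-Duque, D. Gabelaia. Logics of polyhedral reachability. *Advances in Modal Logic*, 187–204, 2024. arXiv:2406.16056.
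4. N. Bezhanishvili, V. Marra, D. McNeill, A. Pedrini. Tarski's theorem on intuitionistic logic, for polyhedra. *Ann. Pure Appl. Logic* 169, 373–391, 2018.
5. G. Bezhanishvili, M. Khan. *The monadic Grzegorczyk logic.* arXiv:2412.10854, 2024.
6. G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *LNCS* 33, 134–183, 1975.
7. L. Esakia. *Heyting Algebras: Duality Theory.* Springer, 2019.
8. D. Fernández-Duque. Non-deterministic semantics for dynamic topological logic. *Ann. Pure Appl. Logic* 157, 110–121, 2009.
9. K. Fine. Logics containing K4. Part II. *J. Symbolic Logic* 50, 619–651, 1985.
10. D. Gabelaia, A. Kurucz, F. Wolter, M. Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. *Ann. Pure Appl. Logic* 142, 245–268, 2006.
11. A. Gagarin, D. Fernández-Duque. Topological logics of path-reachability. *Advances in Modal Logic*, 2026. arXiv:2606.31874.
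12. J. Halpern, M. Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. *J. Comput. System Sci.* 38, 195–237, 1989.
13. B. Konev, R. Kontchakov, F. Wolter, M. Zakharyaschev. On dynamic topological and metric logics. *Studia Logica* 84, 129–160, 2006.
14. K. Kopnev. *Dynamic logics of polyhedra and their application in 3D modeling.* MSc thesis MoL-2023-35, University of Amsterdam, 2023.
15. P. Kremer, G. Mints. Dynamic topological logic. *Ann. Pure Appl. Logic* 131, 133–158, 2005.
16. C. Rourke, B. Sanderson. *Introduction to Piecewise-Linear Topology.* Springer, 1972.
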